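# Low-Rank Convex Bandits for Dynamic Pricing with Nonlinear Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller prices $N$ products for $T$ rounds, while an adversary varies a demand function that depends on prices through $d$ latent features. We drop the usual linear demand model and assume only that revenue is concave. When the features are fixed, we prove that the minimax regret over convex price sets is $N\sqrt T$, up to logarithms, for every rank $d\le N^{1/11}$. This is the rate of linear bandits. For all ranks it is at most $N\sqrt{dT}$, up to logarithms. When the features may change between rounds, rank two already forces regret $N^{3/2-\varepsilon}\sqrt T$, which is essentially the rate without any rank constraint. With one extra feature, the lower bounds also hold for a seller who observes the entire demand vector.

## 1 Introduction

In each round $t=1,\dots,T$, a seller posts prices $p_t$ from a convex body $\mathcal S\subset\mathbb R^N$ and earns expected revenue $r_t(p_t)=\langle p_t,q_t(p_t)\rangle$. The demand functions $q_t$ are unknown and are chosen by an adversary before play begins. With losses $f_t=1-r_t$, the seller's *regret* is
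$$\mathrm{Reg}_T=\sup_{p\in\mathcal S}\ \mathbb E\sum_{t=1}^T\big(f_t(p_t)-f_t(p)\big).$$

For general convex losses, regret $\tilde O(N^{3/2}\sqrt T)$ is achievable (Bakhtiari et al., 2026). Mueller, Syrgkanis and Taddy (2019) proposed to reduce the dependence on $N$ by assuming that demand is driven by $d\ll N$ fixed latent features. They treated linear demand and left more general subspace models open.

We determine how much this assumption helps once linearity is removed. The table gives the minimax regret, in the worst case over $\mathcal S$, when only revenue is observed.

| Features | Upper bound | Lower bound |
|---|---|---|
| Fixed, $d\le N^{1/11}$ | $\tilde O(N\sqrt T)$ (Theorem 1) | $\Omega(N\sqrt T)$ |
| Fixed, any $d$ | $\tilde O(N\sqrt{dT})$ (Theorem 1) | $\Omega(N\sqrt T)$ |
| Drifting, $d\ge2$ | $\tilde O(N^{3/2}\sqrt T)$ (known) | $N^{3/2-\varepsilon}\sqrt T$ (Theorem 3) |
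| Drifting, $d=1$ | $\tilde O(N^{3/2}\sqrt T)$ (known) | $N^{5/4-\varepsilon}\sqrt T$ (Theorem 3) |

The upper bounds require no smoothness, no Lipschitz constant, no spectral condition and no assumption on the shape of $\mathcal S$.

Proofs are in Appendix A. The letters $C,c$ denote positive universal constants that may change between lines. The notation $\tilde O$ hides powers of $\log T$, and $\|x\|_M^2=x^\top Mx$.

## 2 Related Work

Mueller et al. (2019) obtain $O(dT^{3/4})$ regret for linear demand on a ball, with a constant that depends on singular values of the averaged demands. Hazan et al. (2016) study low-rank losses under full information.

The closest result to Theorem 1 is that of Lattimore (2021), who proved $\tilde O(N\sqrt T)$ regret for convex *ridge* losses with one fixed unknown direction. This is the case $d=1$. Theorem 1 extends that rate to polynomial rank, and Theorem 3 shows that it fails if the direction varies.

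Our proof follows the Bayesian approach of Russo and Van Roy (2016) and Bubeck et al. (2015). It uses a potential other than entropy, as Lattimore and Szepesvári (2019) do, built on the entropic barrier of Bubeck and Eldan (2015). Lemma A.1 is a variant of the Gaussian curvature inequalities of Lattimore and György (2023) and Bakhtiari et al. (2026).

For unrestricted convex losses, Rajaraman and Han (2026) proved a lower bound of order $N^{4/3}\sqrt T$. Bakhtiari, Lattimore and Szepesvári (2025) introduced a quadratic with a hidden minimizer. As reported by He and Zhang (2026), a preprint by mt0-svg uses it to prove a high-probability lower bound of order $N^{3/2}\sqrt T/\log N$. Theorem 3 uses the hidden-minimizer idea too. Its new ingredient is to realize that idea with losses of rank two.

## 3 Low Rank Demand Model

Let the rows of $U_t\in\mathbb R^{N\times d}$ be the product features. We consider expected demands of the form
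$$q_t(p)=U_t\,h_t(U_t^\top p),\tag{1}$$
where $h_t:\mathbb R^d\to\mathbb R^d$ is arbitrary. The model of Mueller et al. has affine $h_t$ and constant $U_t$.

Under (1), the loss depends on $p$ only through $U_t^\top p$. We say that any loss with this property has *rank $d$*. The assumptions are:

- **(A1)** Each $f_t$ is convex on $\mathcal S$ and has rank $d$.
- **(A2)** The realized loss lies in $[0,1]$ and has conditional mean $f_t(p_t)$.
- **(A3)** The features are fixed: $U_t=U$ for all $t$.

Our theorems concern policies that see only the realized loss. The upper bounds therefore also apply to a seller who sees demands. The next lemma transfers the lower bounds.

**Lemma 1.** *An instance satisfying (A1)–(A2) with $N$ products and rank $d$ is equivalent to an instance of (1) with $N+1$ products and rank $d+1$ in which the demand vector is observed. The equivalence preserves (A3).*

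## 4 Methods

### 4.1 Products with Known Features

If $U$ is fixed and known, the seller faces a convex bandit on $U^\top\mathcal S\subset\mathbb R^d$. The result of Bakhtiari et al. (2026) then gives regret $\tilde O(d^{3/2}\sqrt T)$. All dependence on $N$ comes from not knowing the features.

### 4.2 Products with Latent Features

**Theorem 1.** *For every convex body $\mathcal S\subset\mathbb R^N$, $d\le N$ and $T\ge2$, there is a policy such that, under (A1)–(A3),*
$$\mathrm{Reg}_T\le C(\log T)^C\cdot\begin{cases}N\sqrt T&\text{if } d\le N^{1/11},\\ N\sqrt{dT}&\text{for every } d.\end{cases}$$

Linear losses force regret $\Omega(N\sqrt T)$ on some bodies (Dani et al., 2008), so the first bound is tight. The next example gives a self-contained lower bound.

**Theorem 2.** *Let $N\ge5$, $T\ge N^2$ and $d=2$. On the simplex, every policy has $\mathrm{Reg}_T\ge cN\sqrt T$ for some instance satisfying (A1)–(A3).*

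In this example, squared regret divided by Shannon information is of order $N^2$. The usual information-ratio bound, with entropy $\tilde O(N)$, thus gives only $N^{3/2}\sqrt T$. We measure progress by the score of a forecast instead.

**Setup.** Appendix A.2 reduces Theorem 1 to a Bayesian problem on a normalized body $K$. The best price $x^*$ lies in a finite set $\mathcal X\subset K$, and $U$ has orthonormal columns. For a large constant $C_0$, put
$$L=(C_0\log T)^{C_0},\quad J=\lceil\log_2T\rceil,\quad A=NL^6,\quad R_0=20AJ,\quad R=L^2R_0,\quad \lambda_0=\frac1{2^{15}LR}.$$
The two bounds use two settings.

- *Small rank* ($d\le N^{1/11}$): $\lambda=\lambda_0/d$, $\varrho=R_0$, $a=d^3L^5$ and $\omega=d^3\lambda_0$.
- *General rank*: $\lambda=\lambda_0$, $\varrho=\infty$, and the term $s_3$ below is omitted.

Let $\Lambda(\theta)=\log\big(|K|^{-1}\int_Ke^{\langle\theta,x\rangle}dx\big)$ and $\ell_\theta(x)=\langle\theta,x\rangle-\Lambda(\theta)$. Let $\pi_\theta$ be the distribution on $K$ with density $e^{\ell_\theta}/|K|$, and let $\Gamma_\theta$ be its covariance.

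**Forecasts.** A forecast consists of vectors $\theta,z,z'$, matrices $D\succ0$ and $W\succeq0$, and a finite family $(\rho_i,\theta_i)$ with $\rho$ a probability vector. Its score on $(x,U)$ is $s=s_1+s_2+s_3$, where
$$s_1=\ell_\theta(x),\qquad s_2=-\tfrac12\big(\|x-z\|_{D^{-1}}^2+\log\det D+T^{-10}\operatorname{tr}D^{-1}\big),$$
$$s_3=\sum_i\rho_i\ell_{\theta_i}(x)-\omega\|x-z'\|_W^2-a\log\det\big(U^\top M^{-1}U+T^{-16}I\big),\qquad M=W+L^2\sum_i\rho_i^2\Gamma_{\theta_i}^{-1}.$$

The term $s_1$ handles the geometry of $K$, and $s_2$ excludes outliers. The term $s_3$ gives extra credit for locating $x^*$ along features that have already been discovered. The *default* forecast has $D=NI$, $W=0$, a one-element family, and all vectors zero.

For a posterior $\nu$ on $(x^*,U)$, define
$$\Phi(\nu)=\sup\ \mathbb E_\nu\big[s^{(j(x^*))}(x^*,U)-7A\,j(x^*)\big].\tag{2}$$
The supremum is over labelings $j:\mathcal X\to\{0,\dots,J\}$ and over one forecast per label, with score $s^{(j)}$. Label $J$ must use the default forecast.

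**Policy.** In each round:

1. Take an optimal labeling in (2). Let $w_j$ be the posterior probability of label $j$, and let $\mathbb E_j$ denote expectation given that label.
2. Draw $j$ with probability $w_j$. If $j=J$, play $0$ and end the round.
3. Let $m=\mathbb E_jx^*$, and let $\Gamma=\Gamma_\theta$, where $\nabla\Lambda(\theta)=m$. Writing $\Sigma=(L^2\Gamma^{-1}+Q)^{-1}$, choose $Q\succeq0$ to maximize
$$-\mathbb E_j\log\det(U^\top\Sigma U)+\tfrac{15}{16}\log\det\Sigma-\lambda\,\mathbb E_j\min\{\|x^*-m\|_Q^2,\varrho^2\}-\lambda T^{-10}\operatorname{tr}Q.\tag{3}$$
4. Draw $X\sim\mathcal N(m,\Sigma)$. Play $X$ if it lies in $K$, and play $m$ otherwise.

Objective (3) narrows exploration in at most $2d$ directions. The posterior is confident that each of them is close to the feature span.

### 4.3 Products with Drifting Features

Without (A3), low rank gives essentially no benefit.

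**Theorem 3.** *For every $\varepsilon>0$ there is $N_0$ such that the following holds on the unit ball for $N\ge N_0$ and $T\ge N^7$. Every policy has, on some instance satisfying (A1)–(A2),*
$$\mathrm{Reg}_T\ge N^{3/2-\varepsilon}\sqrt T\quad\text{if } d=2,\qquad\qquad \mathrm{Reg}_T\ge N^{5/4-\varepsilon}\sqrt T\quad\text{if } d=1.$$

To the seller, the losses look like a quadratic whose center follows a random walk. Yet each loss is nearly flat, on average, in the direction of the walk's endpoint.

## 5 Discussion

For every constant rank $d\ge2$, the exponent of $N$ in the minimax regret is $1$ with fixed features and $3/2$ with drifting features. By Lemma 1, low rank and concave revenue cannot by themselves give regret independent of $N$, even when demands are observed. That requires further structure on demand, which our hard instances need not have.

Several questions remain open. The policy in Theorem 1 comes from a minimax argument, is not computationally efficient, and is analyzed only against oblivious adversaries. We have not optimized the threshold $N^{1/11}$; by Rajaraman and Han (2026), its exponent cannot exceed $3/4$. For drifting rank-one losses, we only place the exponent in $[5/4,3/2]$.

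## A Proofs and Auxiliary Theoretical Results

Below, $\xi$ is a standard Gaussian vector and $\mathbb B$ is the unit ball.

**Theorem A.1** (Bubeck and Eldan, 2015). *The map $\nabla\Lambda$ is a bijection onto the interior of $K$, and $\Lambda$ is self-concordant. In particular, if $\|h\|_{\Gamma_\theta}\le\frac12$, then*
$$\ell_{\theta+h}(x)\ge\ell_\theta(x)+\langle h,x-\nabla\Lambda(\theta)\rangle-\|h\|_{\Gamma_\theta}^2.\tag{4}$$

**Theorem A.2** (Bizeul and Klartag, 2025, with Klartag, 2023). *Let $X\in\mathbb R^N$ be centered and log-concave with covariance $\Gamma$. Let $\|\cdot\|$ be the gauge of a convex body with $0$ in its interior. Then $\mathbb E\|\Gamma^{1/2}\xi\|\le C\log^C(2N)\,\mathbb E\|X\|$.*

**Lemma A.1.** *Let $f$ be smooth with $0\preceq\nabla^2f\preceq T^9I$. Put $g=\mathbb E\nabla f(\xi)$ and $H=\mathbb E\nabla^2f(\xi)$. For every $y$,*
$$\mathbb Ef(\xi)-f(y)\le-\langle g,y\rangle+2\operatorname{tr}H-\frac{\mathbf 1\{\|y\|\le R\}}{160LR}\,y^\top Hy+3T^9R^2e^{-L/4}.$$

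*Proof.* The function $k(t)=\mathbb Ef(ty+(1-t)\xi)$ is convex, and $k'(0)=\langle g,y\rangle-\operatorname{tr}H$. This settles the case $\|y\|>R$.

Otherwise, let $t_0=1/(20LR)$ and $G=\{z:\|z\|^2\le LN,\ |\langle z,y\rangle|\le LR\}$. Then $\Pr(\xi\notin G)\le3e^{-L/4}$. Since $R\ge N$, for $t\le t_0$ and $z\in G$ we have $(1-t)^{-2}\|z-ty\|^2-\|z\|^2\le1$. So on $G$, the density of $ty+(1-t)\xi$ is at least half that of $\xi$. Hence
$$k''(t)\ge\tfrac12\,\mathbb E\big[\mathbf 1_G(\xi)\|y-\xi\|^2_{\nabla^2f(\xi)}\big]\ge\tfrac14y^\top Hy-\tfrac12LN\operatorname{tr}H-3T^9R^2e^{-L/4}.$$
Now use $k(1)\ge k(0)+k'(0)+\frac12\int_0^{t_0}k''$. ∎

### A.1 Proof of Lemma 1

Add a product with price $p_0\in[1,2]$, and give it a feature of its own. If the realized loss is $Y$, let this product sell $(1-Y)/p_0$ units and all others sell none. Expected demand has the form (1), and expected revenue is $1-f_t$. Observing the demand vector is equivalent to observing $Y$. ∎

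### A.2 Proof of Theorem 1

We may assume that $N\le T$ and that $T$ exceeds a universal constant, so $L^{20}\le T$.

**Step 1: reduction to a Bayesian problem.** By John's theorem, after an affine map $\mathbb B\subset\mathcal S\subset N\mathbb B$. Restricting to $K=(1-1/T)\mathcal S$ costs at most $1$ in regret.

At points of $K$, subgradients of $f_t$ have norm at most $T$ and lie in $\operatorname{span}U$. Extend $f_t$ to $\mathbb R^N$ as the supremum of these tangent planes. Replace the extension by $x\mapsto\mathbb Ef_t(\tilde Px+T^{-6}\xi)$, where $\tilde P$ approximates the projector on $\operatorname{span}U$ within $T^{-6}$ and belongs to a fixed net of rank-$d$ projectors. This changes values on $K$ by at most $2T^{-4}$. The net has log-cardinality $O(Nd\log T)$.

The seller converts each observed loss $o$ into a bit with mean $\frac14+\frac o2$. Up to a factor $2$ and an additive $O(1)$ in regret, we may therefore assume the following.

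- Each $f_t$ is convex, of rank $d$ and $T$-Lipschitz on $\mathbb R^N$, with $\nabla^2f_t\preceq T^7I$ and values in $[0,1]$ on $K$.
- Playing $x$ returns a bit $Y$ with mean $f_t(x)$.
- The matrix $U$ ranges over the net, and the comparator ranges over a $T^{-2}$-net $\mathcal X$ of $K'=(1-T^{-3})K$.

Rounding actions to a $T^{-4}$-net costs another $O(1)$ and leaves finitely many deterministic policies. By the minimax theorem, it suffices to bound Bayesian regret for every finitely supported prior.

Let $x^*$ minimize $\sum_tf_t$ over $\mathcal X$, and put $Z=(x^*,U)$. The entropies of $x^*$ and $Z$ are $O(N\log T)$ and $O(Nd\log T)$. In Steps 2–5 we fix a round and condition on the history.

**Step 2: properties of the labeling.** Suppose $x$ is within $r=T^{-3}/4$ of $K'$. Then $x+r\mathbb B\subset K$, so $\ell_\theta(x)\le N\log(N/r)\le A/6$ for all $\theta$. Optimizing $h$ in (4) gives
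$$\|x-\nabla\Lambda(\theta)\|_{\Gamma_\theta^{-1}}\le A-2\ell_\theta(x).\tag{5}$$

On $\mathcal X$ we have $s_1\le A/3$ and $s_2\le A/3-\frac12\|x-z\|^2_{D^{-1}}$. Also $s_3\le A/3$, because $d^4\le N$ whenever $s_3$ is used. The default score is at least $-A$. Thus $|\Phi|\le A$.

Merge label $j+1$ into label $j$ and give the merged class the default forecast. This changes (2) by at least $7Aw_{j+1}-2A(w_j+w_{j+1})$. Optimality forces $w_{j+1}\le w_j/2$, so $w_J\le1/T$.

For $j<J$ with $w_j>0$, the optimal parameters are
$$\nabla\Lambda(\theta)=z=z'=m,\qquad D=\operatorname{Cov}_j(x^*)+T^{-10}I.$$
Choose the remaining parameters so that (2) is attained within $T^{-2}\min_x\nu(x)$, where the minimum is over the support of $x^*$.

Moving one support point to label $J$ cannot gain more than this tolerance. So each support point has score at least $-8AJ-1$, averaged over $U$. With $y=x^*-m$, the bounds above and (5) give
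$$\|y\|_{\Gamma^{-1}}\le R_0,\qquad \|y\|^2_{D^{-1}}\le R_0.\tag{6}$$

Finally, $\ell_\theta(m)\ge\ell_0(m)=0$. For a unit vector $e$, apply (5) at whichever of $m\pm re$ has $\ell_\theta\ge0$. This shows $L^2\Gamma^{-1}\preceq T^{12}I$.

**Step 3: the exploration covariance.** The maximum in (3) exists. Comparing it with $Q=0$ gives
$$\lambda\mathbb E_j\min\{\|y\|_Q^2,\varrho^2\}+\lambda T^{-10}\operatorname{tr}Q\le d\log(1+N^2\operatorname{tr}Q).$$
Hence $\operatorname{tr}Q\le T^{15}$, and
$$\Sigma\succeq T^{-16}I,\qquad \mathbb E_j\min\{\|y\|_Q^2,\varrho^2\}\le dL/\lambda.\tag{7}$$

Since $\Sigma\preceq\Gamma/L^2$, Theorem A.2 shows that the $(K-m)$-gauge of $\Sigma^{1/2}\xi$ has mean at most $L^{-1/2}$. A gauge's Lipschitz constant is at most $\sqrt{2\pi}$ times its Gaussian mean. Gaussian concentration then gives $\Pr(X\notin K)\le e^{-cL}$. The quantities integrated below have second moments polynomial in $T$, so events this rare contribute $O(T^{-2})$.

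Let $\mathcal I=\{\|y\|_Q\le\varrho\}$ and $D_*=\mathbb E_j[\mathbf 1_{\mathcal I}yy^\top]+D_0$, where $D_0=T^{-10}I$. Freezing $\mathcal I$ in (3) gives a smooth minorant that agrees with (3) at $Q$. So $Q$ also maximizes this minorant.

Change coordinates so that $m=0$ and $\Sigma=I$, transforming all vectors and matrices accordingly. Then $L^2\Gamma^{-1}+Q=I$. Let $P$ be the random projector on the feature span in these coordinates. Put $\bar P=\mathbb E_jP$, $S=I-\bar P$ and $F=S+\lambda D_*$. The first-order conditions are
$$F\succeq I/16,\qquad FQ=Q/16.$$

Let $\Pi$ project on the range of $Q$. Then $Q\preceq\Pi$, and both $\Pi S\Pi$ and $\lambda\Pi D_*\Pi$ are at most $\Pi/16$. Since $\operatorname{tr}\bar P=d$,
$$\operatorname{rank}Q\le2d,\qquad \operatorname{tr}(QD_*)\le d/\lambda,\qquad Q\preceq(\lambda D_*)^{-1},\qquad Q\preceq2\bar P+I/8.\tag{8}$$
The last inequality follows from $\|\Pi u\|\le\|\bar Pu\|+\|\Pi Su\|\le\|\bar Pu\|+\|u\|/4$.

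In both settings, $\|y\|\le R$ on $\mathcal I$. For small rank this follows from (6) and $\varrho=R_0$. For general rank, $D_*=D$, so (6) and (8) give $\|y\|_Q^2\le R_0/\lambda_0$.

We also need a decomposition of the identity. Write $\bar P^{1/2}=X_1+X_2$, with $X_1=SF^{-1}\bar P^{1/2}$ and $X_2=\lambda D_*F^{-1}\bar P^{1/2}$. Set $B=X_2X_2^\top$ and $\mu=16\lambda$.

From $F^{-2}\preceq16F^{-1}$ we get $SF^{-2}S\preceq16S$, and likewise with $\lambda D_*$ in place of $S$. Thus $\|SF^{-1}\|\le4$ and $\|\lambda D_*F^{-1}\|\le5$. It follows that
$$I\preceq33S+2B,\qquad B\preceq\mu D_*,\qquad \operatorname{tr}B\le25d,\qquad \|\mu^{-1}BD_*^{-1}\|\le5.\tag{9}$$

**Step 4: the regret of one label.** Let $\bar f$, $f_x$ and $f_Z$ be the posterior means of the current loss given nothing further, given $x^*$, and given $Z$. Define $g_x,H_x,g_Z,H_Z$ as in Lemma A.1, and let $\bar g,\bar H$ be their means under $\mathbb E_j$. Put
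$$V_j=\mathbb E_j\big(f_x(\xi)-\bar f(\xi)\big)^2,\qquad V_j'=\mathbb E_j\big(f_Z(\xi)-\bar f(\xi)\big)^2.$$
Bessel's inequality for Hermite polynomials gives
$$\mathbb E_j\|g_x-\bar g\|^2\le V_j,\qquad \mathbb E_j\|H_x-\bar H\|_F^2\le2V_j,\qquad \mathbb E_j\|H_Z-\bar H\|_F^2\le2V_j'.$$

Because $H_Z=PH_ZP$, we have $\operatorname{tr}(S\bar H)=\mathbb E_j\operatorname{tr}(P(H_Z-\bar H))\le\sqrt{2dV_j'}$. With $\tau=\operatorname{tr}(B\bar H)$, (9) yields
$$\operatorname{tr}\bar H\le33\sqrt{2dV_j'}+2\tau.\tag{10}$$

The curvature term of Lemma A.1 will cancel $\tau$. Let $v=\mathbf 1_{\mathcal I}\,\mu^{-1}BD_*^{-1}y$. By (9), $\|v\|\le5R$ and $\mathbb E_jvv^\top\preceq B/\mu$. Moreover,
$$\mu\,\mathbb E_jv^\top\bar Hy=\tau-\operatorname{tr}(\bar HD_0D_*^{-1}B)\ge\tau-\sqrt{\mu\tau\operatorname{tr}(\bar HD_0)}\ge\tfrac34\tau-T^{-2}.$$
Here we used Cauchy–Schwarz, $D_0\preceq D_*$ and $\operatorname{tr}(\bar HD_0)\le NT^{-3}$.

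Since $H_x\succeq0$, we have $\mathbf 1_{\mathcal I}\,y^\top H_xy\ge2v^\top H_xy-v^\top H_xv$. Replacing $H_x$ by $\bar H$ on the right costs at most $7R\|v\|\|H_x-\bar H\|_F$. Therefore
$$\mu\,\mathbb E_j[\mathbf 1_{\mathcal I}\,y^\top H_xy]\ge\tfrac12\tau-CR\sqrt{d\lambda V_j}-2T^{-2}.\tag{11}$$

Let $\Delta_j=\mathbb E\bar f(\xi)-\mathbb E_jf_Z(y)$. Replacing $\bar f$ by $\mathbb E_jf_Z$ costs at most $\sqrt{V_j}$. Apply Lemma A.1 to $f_Z$, noting that $8\mu\le1/(160LR)$. By (10) and (11),
$$\Delta_j\le-\mathbb E_j\langle g_x,y\rangle+C(1+R\sqrt{d\lambda})\sqrt{V_j}+C\sqrt{dV_j'}+O(T^{-2}).$$

Set $E=I$ for small rank and $E=I-Q$ for general rank, and let $b_j=-\mathbb E_j\langle g_x,Ey\rangle$. For general rank, $\mathbb E_jy=0$ and (8) give $|\mathbb E_j\langle g_x,Qy\rangle|\le\sqrt{dV_j/\lambda}$. Thus
$$\Delta_j\le b_j+\sqrt{\alpha V_j}+C\sqrt{dV_j'}+O(T^{-2}),\tag{12}$$
where $\alpha=\tilde O(N)$ for small rank and $\alpha=\tilde O(Nd)$ for general rank.

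**Step 5: the forecast has enough curvature.** Let $G=\Gamma^{-1}+\omega W$ for small rank, and $G=\Gamma^{-1}$ for general rank. We claim that
$$\operatorname{tr}(EG^{-1}E)\le\beta\quad\text{for some fixed }\beta=\tilde O(N).\tag{13}$$

For general rank, the trace equals $L^2\operatorname{tr}(I-Q)\le L^2N$. For small rank, it is at most $L^2N+\operatorname{tr}(G^{-1}Q)$. We bound the last term by comparing the chosen forecast with two alternatives.

*First alternative.* Let $k_i=\ell_\theta(m)-\ell_{\theta_i}(m)=\mathrm{KL}(\pi_\theta\|\pi_{\theta_i})$. Comparing with the family $\{(1,\theta)\}$ and $W=0$ gives $\sum_i\rho_ik_i\le adL$.

If $\|h\|_{\Gamma_{\theta_i}}=\frac12$, then (4) and the Donsker–Varadhan inequality give
$$\mathbb E_{x\sim\pi_\theta}|\langle h,x-\nabla\Lambda(\theta_i)\rangle|\le k_i+1.$$
The $L^1$ and $L^2$ norms of a log-concave variable are comparable, so $\Gamma\preceq C(1+k_i)^2\Gamma_{\theta_i}$. Since $\sum_i\rho_i^2(1+k_i)^2\le(1+\sum_i\rho_ik_i)^2$,
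$$M\preceq W+Ca^2d^2L^4\,\Gamma^{-1}.\tag{14}$$

*Second alternative.* Let $\epsilon=1/(100d)$. Multiply each $\rho_i$ by $1-\epsilon$, append $(\epsilon,\theta)$ to the family, and add $\epsilon^2Q$ to $W$. The new matrix satisfies
$$M'\succeq(1-\epsilon)^2M+\epsilon^2\Sigma^{-1}.$$
The mean of the first term of $s_3$ does not decrease.

The penalty at $x^*$ rises by $\omega\epsilon^2\|y\|_Q^2$. By moving a point to label $J$ whenever that is better, we cap its cost at $9AJ$. By (7), the mean cost is at most
$$\max\{\omega\epsilon^2,\,9AJ/R_0^2\}\cdot dL/\lambda\le a/100.$$

In the original coordinates, put $X_U=U^\top M^{-1}U+T^{-16}I$, and define $X_U'$ from $M'$ in the same way. Then $(1-\epsilon)^2X_U'\preceq X_U$, so
$$\Xi=\log\det X_U-\log\det\big((1-\epsilon)^2X_U'\big)\ge0.$$
Near-optimality of the forecast gives
$$\mathbb E_j\Xi\le-2d\log(1-\epsilon)+\tfrac1{100}+T^{-2}\le\tfrac1{16}.$$

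With probability at least $15/16$, therefore, $\Xi\le1$. On this event, (7) gives $X_U\preceq eX_U'\preceq Cd^2\,U^\top\Sigma U$. In the new coordinates this implies $P\preceq Cd^2M$. Averaging, $\bar P\preceq Cd^2M+I/16$.

By (8) and $I=L^2\Gamma^{-1}+Q$, we obtain $Q\preceq Cd^2M+L^2\Gamma^{-1}$. Together with (14) and $\operatorname{rank}Q\le2d$, this gives
$$\operatorname{tr}(G^{-1}Q)\le Cd^3\max\{a^2d^2L^4,1/\omega\}=C\max\{d^{11}L^{14},1/\lambda_0\}=\tilde O(N).$$
This proves (13).

**Step 6: summing over rounds.** Suppose $\|u\|_{G^{-1}}\le\frac12$. Add $\Gamma^{-1}G^{-1}u$ to $\theta$ and, for small rank, add $G^{-1}u/2$ to $z'$. Leave all other parameters unchanged. By (4), the score rises by at least $\langle u,y\rangle-\|u\|^2_{G^{-1}}$.

Let $\eta=T^{-1/2}$. Call $j<J$ *active* if $w_j\ge2\eta\sqrt{L\beta}$. Inactive labels contribute $\tilde O(\sqrt{NT})$ to the total regret. Sums over $j$ below range over active labels.

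When an active label $j$ is drawn, update its forecast with $u=-(\eta/w_j)\,Y E\xi$. Skip the update if $X\notin K$ or $\|E\xi\|^2_{G^{-1}}>L\beta$, which has probability at most $2e^{-cL}$.

The updated forecasts are feasible in (2) for the next posterior. Label $j$ is drawn with probability $w_j$, and independently is the label of $x^*$ with probability $w_j$. Since $\mathbb E[f_x(\xi)\xi]=g_x$,
$$\mathbb E\Phi(\nu_{t+1})-\Phi(\nu_t)\ge\sum_j(\eta w_jb_j-\eta^2\beta)-O(T^{-2}).$$
As $|\Phi|\le A$, summing gives $\mathbb E\sum_t\sum_jw_jb_j=\tilde O(N\sqrt T)$.

By Pinsker's inequality, the information gained about $x^*$ in a round is at least $2\sum_jw_j^2V_j-O(T^{-2})$. The same holds for $Z$ with $V_j'$. The chain rule and Cauchy–Schwarz give
$$\mathbb E\sum_t\sum_jw_j\sqrt{V_j}=\tilde O(\sqrt{NT}),\qquad \mathbb E\sum_t\sum_jw_j\sqrt{V_j'}=\tilde O(\sqrt{NdT}).$$

Active labels contribute $\sum_jw_j\Delta_j+O(T^{-2})$ to the regret of a round. By (12), the Bayesian regret is
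$$\tilde O\big(N\sqrt T+\sqrt{\alpha NT}+d\sqrt{NT}\big).$$
This gives both bounds. ∎

### A.3 Proof of Theorem 2

Let $\mathcal S=\{p\ge0:\sum_ip_i\le1\}$. Draw a pair $i<j$ uniformly, and use Bernoulli losses with mean $\frac12-\kappa\min(p_i,p_j)$, where $\kappa=cN/\sqrt T$.

For every $p\in\mathcal S$,
$$\sum_{i<j}\min(p_i,p_j)^2\le\sum_{i<j}p_ip_j\le\tfrac12.$$
So $\min(p_i,p_j)$ has mean square at most $1/(N(N-1))$ over pairs, and mean at most $1/4$.

Compare with the constant loss $\frac12$. The KL divergence from that history law to the true one, averaged over pairs, is at most $C\kappa^2T/N^2=Cc^2$. For small $c$, Pinsker's inequality shows that the seller's expected average of $\min(p_i,p_j)$ is at most $3/8$. The optimum is $1/2$, so the regret is at least $\kappa T/8$. ∎

### A.4 Proof of Theorem 3

Assume $\varepsilon<1/4$ and put $\gamma=\varepsilon/3$. Constants in this section may depend on $\gamma$, and $N$ is large.

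**Lemma A.2.** *Let $n\le N^{1-4\gamma}$, $\rho^2=1/(100n)$ and $\rho_0\in[0,1]$. Suppose that for each unit vector $e$ there is a random convex function $\phi_e$ of rank $d$, with $|\phi_e|\le CN$ on $2\mathbb B$, whose mean $\bar\phi_e$ satisfies:*

1. *$\bar\phi_e(ae)\le\rho^2/4$ for $0\le a\le\frac12$.*
2. *On $2\mathbb B$, $|\bar\phi_e|\le C$. If moreover $|\langle e,v\rangle|\le N^{\gamma-1/2}\|v\|$, then $\big|\bar\phi_e(v)-\|v\|^2-\rho_0^2\big|\le N^{-10}$.*

*Then for $T\ge N^7$, every policy has regret at least $cN\sqrt{nT}$ on some sequence of rank-$d$ losses.*

*Proof.* Let $z_0=0,z_1,\dots,z_{n+1}$ be a random walk with steps $\mathcal N(0,\rho^2I/N)$. The event $\mathcal G=\{\max_i\|z_i\|\le\frac14\}$ has probability at least $1-e^{-cN}$. Let $e_i$ be the direction of $z_{n+1}-z_i$.

Use $n$ blocks of $\tau=\lfloor T/n\rfloor$ rounds, and constant losses in any remaining rounds. Put $\kappa=N\sqrt{n/T}/(5\rho^2)$, so $\kappa N=o(1)$. On $\mathcal G$, each round of block $i$ has a Bernoulli loss with mean $\frac12+\kappa\phi_{e_i}(x-z_i)$, using an independent copy of $\phi_{e_i}$. The law of the feedback depends only on $\bar\phi_{e_i}$.

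Consider first the *null model*, whose mean in block $i$ is
$$\tfrac12+\kappa\big(\min\{\|x-z_i\|^2,4\}+\rho_0^2\big).$$
Condition on $z_0,\dots,z_{i-1}$ and on the history before block $i$. Let $\mathcal E=\sum_t\mathbb E\|x_t-z_i\|^2$, summed over the block.

The expected Fisher information about $z_i$ has trace at most $22\kappa^2\mathcal E$. The prior's has trace $N^2/\rho^2$. The van Trees inequality (Gill and Levit, 1995) bounds mean squared error below by $N^2$ divided by the sum of these traces. Hence
$$\mathcal E\ge\frac{\tau N^2}{N^2/\rho^2+22\kappa^2\mathcal E}.$$
If $\mathcal E\le\rho^2\tau$, the denominator is at most $2N^2/\rho^2$. In either case $\mathcal E\ge\rho^2\tau/2$.

In the null model, $e_i$ is uniform on the sphere and independent of $(x_t,z_i)$ throughout block $i$. So the inner-product condition in property 2 fails with probability at most $2e^{-N^{2\gamma}/2}$.

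Define the true model to equal the null model off $\mathcal G$. The KL divergence between the two joint laws of walk and history is then at most $C\kappa^2TN^{-20}\le N^{-14}$.

Consequently, in the true model and given $\mathcal G$, the seller's expected average loss over the blocks is at least $\frac12+\kappa\rho^2(\frac12-o(1))$. By property 1, the fixed price $z_{n+1}$ has expected loss at most $\frac12+\kappa\rho^2/4$ in each of these rounds. The regret is at least $\kappa\rho^2n\tau/5\ge cN\sqrt{nT}$. ∎

In both constructions, write $a=\langle e,v\rangle$ and $v_\perp=v-ae$. Let
$$w(g_0,g)=\frac12+\frac{g_0^2+\|g\|^2}{2(N+1)}.$$
Draw $(g_0,g)\in\mathbb R^{1+N}$ with density $w$ relative to the standard Gaussian. Dividing by $w$ keeps the functions bounded by $CN$ on $2\mathbb B$ and turns their means into Gaussian expectations.

**Rank one.** Let $a_0=2N^{\gamma-1/2}$. Let $\mathrm{Hub}(a)=a^2$ for $|a|\le a_0$, extended by its tangent lines. With equal probabilities, set $\phi_e(v)$ equal to $2\,\mathrm{Hub}(a)$ or to $2\langle g,v_\perp\rangle^2/w$.

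Then $\bar\phi_e(v)=\mathrm{Hub}(a)+\|v_\perp\|^2$. Property 2 holds with $\rho_0=0$. Property 1 holds with $n=\lfloor N^{1/2-2\gamma}\rfloor$, because $\mathrm{Hub}\le a_0$ on $[0,\frac12]$. The regret is at least $cN^{5/4-\gamma}\sqrt T$.

**Rank two.** We need a convex function of two variables that vanishes on a segment, but looks quadratic after averaging over the second variable.

**Lemma A.3.** *For every integer $k\ge0$ there are a constant $C_k$ and a convex $\psi:\mathbb R^2\to\mathbb R$ such that:*

- *$|\psi(a,b)|\le2(a^2+b^2)$ everywhere.*
- *$\psi(a,b)\le3b^2$ for $0\le a\le\frac12$.*
- *For $|a|\le\frac18$, $r>0$ and $\zeta\sim\mathcal N(0,1)$,*
$$|\mathbb E\psi(a,r\zeta)-a^2-r^2|\le C_k(|a|/r^2)^{k/2+1}.$$

*Proof.* Let $u=(a-1,b)$ and $\delta(a,b)=(1-\|u\|)_+^2$. Then $0\le\delta\le a^2$, and $\delta$ is supported on the disc $b^2\le2a-a^2$.

The function $\psi_0=a^2+b^2-\delta$ equals $2u_1+2\|u\|$ on the disc and $2u_1+1+\|u\|^2$ outside it. It is therefore convex and nonnegative. For $0\le a\le\frac12$, it is at most $2b^2$.

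We restore the moments of $\delta$ by adding a bump outside the disc. The substitution $b=s\sqrt{2a-a^2}$ shows that
$$\int b^l\delta(a,b)\,db=a^{2+(l+1)/2}c_l(a),$$
where $c_l$ is smooth on $[0,\frac14]$.

Choose smooth $\eta_0,\dots,\eta_k$ supported in $[1,2]$ with $\int t^i\eta_l(t)\,dt=\mathbf 1\{i=l\}$ for $i\le k$. Choose a smooth cutoff $\chi$ equal to $1$ for $a\le\frac18$ and to $0$ for $a\ge\frac14$. For a large constant $m$, define
$$\sigma(a,b)=\chi(a)\,a^2\sum_{l=0}^kc_l(a)\,m^{-l-1}\,\eta_l\Big(\frac b{m\sqrt a}\Big)\quad\text{for } a>0,$$
and $\sigma=0$ for $a\le0$. Put $\psi=\psi_0+\sigma$.

Away from the origin, $\sigma$ is smooth and its second derivatives are $O_k(1/m)$. Its support meets the disc only at the origin, and $\nabla^2\psi_0=2I$ outside the disc. For large $m$, the continuous function $\psi$ is thus locally convex off a single point, and hence convex.

For large $m$ we also have $|\sigma|\le a^2\le b^2$ on the support of $\sigma$. This proves the first two claims.

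For $a\le0$, the third claim holds with zero error. For $0<a\le\frac18$, the function $b\mapsto\sigma-\delta$ is bounded by $a^2$ and supported in $|b|\le2m\sqrt a$. Its moments of orders $0,\dots,k$ vanish. Integrate it against the density of $r\zeta$, whose Taylor remainder of order $k$ is at most $C_k|b|^{k+1}r^{-k-2}$. This proves the third claim. ∎

Take $n=\lfloor N^{1-4\gamma}\rfloor$, $\rho_0=\rho/4$ and $k\ge30/\gamma$. Set
$$\phi_e(v)=\psi\big(a,\ \langle g,v_\perp\rangle+\rho_0g_0\big)\big/w.$$
This function is convex and has rank two. Its mean is $\mathbb E\psi(a,r\zeta)$, where $r^2=\|v_\perp\|^2+\rho_0^2$.

Property 1 holds because $3\rho_0^2\le\rho^2/4$. If $|a|\le N^{\gamma-1/2}\|v\|$, then $r^2\ge\rho_0\|v\|$, so $|a|/r^2\le40N^{-\gamma}$. Lemma A.3 now gives property 2. By Lemma A.2, the regret is at least $cN^{3/2-2\gamma}\sqrt T$.

Since $2\gamma<\varepsilon$, both claims of Theorem 3 follow for large $N$. ∎
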